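# The precision needed by online stochastic gradient descent in high-dimensional inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online stochastic gradient descent (SGD) recovers a planted direction in $\mathbb R^N$ from about $N^{k-1}$ samples when the population loss has information exponent $k\ge2$. This theorem of Ben Arous, Gheissari and Jagannath treats the weights as real numbers. We determine how far it survives when each weight is stored in finitely many bits.

The same exponent gives a sharp threshold for the precision. With stochastic rounding and a mantissa slightly longer than $\frac{k-1}{2}\log_2N$ bits, the sample complexity is unchanged up to logarithms. If the constant is lowered at all, SGD stays uncorrelated with the truth for $\exp(N^c)$ steps, even with adaptive step sizes. The obstruction persists for every number format and every independent unbiased rounding that keeps the iterate near the sphere.

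We then let each coordinate run an arbitrary time-invariant asynchronous automaton. Under Gaussian gradient noise the threshold is again sharp, and equals $\frac{k-1}{3}\log_2N$. The saving comes from storing information in the timing of transitions. To prove it optimal, we show that the law of a lazy $S$-state Markov chain at a fixed time has sensitivity at most $S^{3/2}$, up to logarithms.

## 1. Introduction

SGD makes progress by adding up very many small updates. Ben Arous, Gheissari and Jagannath [BGJ21] determined how many are needed for rank-one estimation on the sphere. They attached to the population loss an integer $k$, the *information exponent*, and showed that online SGD takes $N^{\max(k-1,1)}$ samples, up to logarithms. For $k\ge2$ nearly all of these are spent in an initial *search phase*, during which the correlation with the truth is microscopic. Later work has lowered the sample size by smoothing the loss [DNGL23] or reusing data [DTA+24], and has extended the lower bound to other architectures [BS26].

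These analyses store the iterate exactly. In practice it is rounded, and at low precision a standard remedy is stochastic rounding [GAGN15]. Because this is unbiased, it may look like one more source of noise that smaller steps and more data will average out. Li et al. [LDX+17] observed that this is not so: the rounded iterates need not concentrate as the step size vanishes.

The quantitative results we know of concern convergence rates and final accuracy, including for streaming PCA and regression [DZOR15, DKPS25, WM26]. They give no obstruction to leaving the search phase. Indeed, a bounded number of bits per coordinate can represent a vector with correlation $0.99$. Memory lower bounds such as [DH24] are polynomial in the total memory, so they change only by a constant factor when the word length is halved.

This leaves three questions.

1. How many bits per weight does online SGD need to leave the search phase?
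2. Can more data, a better schedule or a better number format make up for missing bits?
3. Can a different update rule?

The information exponent answers all three. The thresholds, up to factors $N^{o(1)}$, are as follows.

| | $k=1,2$ | $k\ge3$ |
|---|---|---|
| Samples for exact SGD [BGJ21] | $N$ | $N^{k-1}$ |
| Values per weight for rounded SGD (Theorems 1.4, 1.5) | $N^{1/2}$ | $N^{(k-1)/2}$ |
| States per weight for the best finite-state rule (Theorem 1.6) | $N^{1/3}$ | $N^{(k-1)/3}$ |

Below either of the last two thresholds, the sample complexity is at least stretched exponential.

### 1.1. The inference problem and its information exponent

We observe i.i.d. samples $Y^1,Y^2,\dots$ whose law depends on $\theta\in\mathbb S^{N-1}$. The loss $\mathcal L(x;Y)$ has mean
$$\Phi(x)=\phi(m(x)),\qquad m(x)=x\cdot\theta,$$
where $\phi$ does not depend on $N$. We write $\nabla$ for the spherical gradient and assume $\mathbb E\nabla\mathcal L=\nabla\Phi=\phi'(m)(\theta-mx)$.

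The information exponent $k$ is the order of the first non-zero derivative of $\phi$ at $0$. Assumption A of [BGJ21] says that $\phi'<0$ on $(0,1)$, and Assumption B bounds moments of the gradient noise. We use only the following consequences, and assume them throughout. For every $\varepsilon>0$,
$$|\phi'(m)|\le C|m|^{k-1}\ \text{ on }[-1,1],\qquad -\phi'(m)\ge c_\varepsilon m^{k-1}\ \text{ on }(0,1-\varepsilon],\tag{1.1}$$
and, uniformly in $x$,
$$\mathbb E(\nabla\mathcal L\cdot\theta)^2\le C,\qquad \mathbb E|\nabla\mathcal L|^2\le CN.\tag{1.2}$$
Here $|\cdot|$ is the Euclidean norm, and $c,C$ are positive constants independent of $N$.

Rounding singles out a basis. We therefore assume $\|\theta\|_\infty\le N^{-1/2}\log N$, which holds for all but a vanishing fraction of the sphere. Finally, put
$$\bar k=\max(k,2),\qquad \beta_c=\frac{\bar k-1}{2},\qquad \beta_*=\frac{\bar k-1}{3}.$$

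### 1.2. Algorithms and assumptions

A *format* is a fixed finite set $Q\subset[-1,1]$.

**Definition 1.1.** A *rounded SGD* is a process $W_t\in Q^N$, with estimator $X_t=W_t/|W_t|$, such that
$$\tilde W_t=W_{t-1}-\eta_t\nabla\mathcal L(X_{t-1};Y^t),\qquad U_t=r_t\tilde W_t,\qquad W_t=U_t+\rho_t .\tag{1.3}$$
The step size $\eta_t\in[0,N^{-1/2}]$ is chosen before $Y^t$ is drawn, and the factor $r_t\in(0,1]$ afterwards. Given all of this, the rounding error $\rho_t$ has independent coordinates of mean zero. Each choice may depend on the whole past, and even on $\theta$. The process halts if $W_t=0$.

The algorithm of [BGJ21] is the case $\rho_t=0$, $\eta_t=\delta/N$ and $r_t=\min(1,1/|\tilde W_t|)$. Our range of step sizes is $\delta\le\sqrt N$, and at its upper end one step is comparable to the radius of the sphere.

Our main example is *floating-point SGD with a $p$-bit mantissa*. Its format is
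$$Q_p=\{j2^{-e-p}:\ j,e\in\mathbb Z,\ |j|\le2^p,\ 0\le e\le\lceil\log_2N\rceil\}.$$
It takes $r_t=\min(1,1/|\tilde W_t|)$ and rounds each coordinate without bias to one of its two neighbours in $Q_p$. It starts from the rounding $W_0=U_0+\rho_0$ of a uniform point $U_0$ on the half-sphere $\{m>0\}$. With $u=2^{-p}$, the gap of $Q_p$ at $w$ is at most $u$ and at most $\max(2u|w|,u/N)$. Hence
$$\|\rho_t\|_\infty\le u,\qquad|\rho_t|\le3u,\qquad|Q_p|\le Cu^{-1}\log N.\tag{1.4}$$

The lower bound requires that the gradient really is noisy, and that single samples are not enormous.

**Definition 1.2.** *Assumption C* holds if there is $a\in(0,1]$ such that:

(a) $\mathbb E\|\nabla\mathcal L(x;Y)\|_1\ge cN$ whenever $|m(x)|\le1/2$;

(b) $\mathbb P(|\nabla\mathcal L(x;Y)\cdot v|>s)\le Ce^{-s^a}$ for all unit vectors $x,v$ and all $s>0$.

To compare arbitrary update rules we use the *Gaussian noise model*. Here $\theta=\sigma/\sqrt N$ with $\sigma$ uniform on $\{\pm1\}^N$, and $\mathcal L(x)=\phi(x\cdot\theta)+\xi\cdot x$ on the unit ball, with $\xi\sim\mathcal N(0,I_N)$. At time $t$ the algorithm receives the Euclidean gradient
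$$g_t=\phi'(m(X_{t-1}))\theta+\xi_t .$$

**Definition 1.3.** An *$S$-state rule* keeps a register $s_{t,i}\in\{1,\dots,S\}$ for each coordinate, with a prescribed initial state. The registers update independently. At each step, register $i$ sleeps with probability $1/2$, and otherwise draws its next state from an arbitrary kernel $K_i(s_{t-1,i},g_{t,i};\cdot)$ that does not depend on time. The iterate is
$$X_{t,i}=\kappa_t\,w_{t,i}(s_{t,i})/\sqrt N .$$
The readouts $w_{t,i}$ are prescribed functions with values in $[-1,1]$. The normalization $\kappa_t\in[0,\log N]$ is any adapted process with $|X_t|\le1$.

This class contains the asynchronous versions of coordinatewise momentum, Adam-type scaling, sign descent, clipping and error feedback, with constant hyperparameters and any rounding, biased or not. The number $S$ counts the joint values of all buffers attached to a coordinate.

### 1.3. Main results

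Write $m_t=m(X_t)$. The first result gives a mantissa length at which rounding is harmless.

**Theorem 1.4.** *Let $p\ge\beta_c\log_2N+5\log_2\log N$. Run floating-point SGD with step size $\eta=N^{-\bar k/2}(\log N)^{-4}$ for $M=\lceil N^{\bar k-1}(\log N)^6\rceil$ steps. Then $m_M\to1$ in probability.*

The second shows that $\beta_c$ cannot be lowered. Let $\tau_{\rm off}$ be the first time that $|W_t|\notin[\frac12,2]$, when the scheme ceases to approximate a process on the sphere.

**Theorem 1.5.** *Suppose that Assumption C holds and $0<\beta<\beta_c$. There is $c>0$ such that each of the following holds with probability $1-o(1)$, uniformly over the choices in Definition 1.1.*

*(a) Any rounded SGD with $|Q|\le N^\beta$ and $|\theta\cdot W_0|\le N^{-1/2}\log N$ has $|m_t|\le N^{-c}$ for all $t\le e^{N^c}$ with $t<\tau_{\rm off}$.*

*(b) Floating-point SGD with $p=\lfloor\beta\log_2N\rfloor$ has $|m_t|\le N^{-c}$ for all $t\le e^{N^c}$.*

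The third says that redesigning the update rule saves exactly one third of the bits.

**Theorem 1.6.** *Consider the Gaussian noise model.*

*(a) Let $\beta>\beta_*$ and $\phi(m)=-m^k$. There is a rule with $S\le N^\beta$ such that, conditionally on $m_0>0$ and with probability $1-o(1)$, we have $X_t=\theta$ for some $t\le N^C$.*

*(b) Let $0<\beta<\beta_*$. There is $c>0$ such that every rule with $S\le N^\beta$ satisfies, with probability $1-o(1)$, the bound $|m_t|\le N^{-c}$ for all $t\le e^{N^c}$.*

### 1.4. Discussion of the main results

We first give a heuristic for $\beta_c$. A uniform grid of $S$ values on the scale $N^{-1/2}$ has spacing $\Delta\approx1/(S\sqrt N)$. Rounding a step of size $\eta\ll\Delta$ adds variance of order $\eta\Delta$ to each coordinate, and projecting back to the sphere then shrinks $m$. Thus
$$\mathbb E[m_t-m_{t-1}]\approx\eta\Big(m^{k-1}-\frac{\sqrt N}{S}\,m\Big).$$
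In exact arithmetic the shrinkage is quadratic in $\eta$, and [BGJ21] defeats it by taking $\eta$ small. Here $\eta$ factors out. Growth at $m=N^{-1/2}$ requires $S\gtrsim N^{(k-1)/2}$, and growth at $m\asymp1$ requires $S\gtrsim\sqrt N$.

For a general format there is no lower bound on the rounding variance, since the coordinates may sit where the format is very fine. We use instead the convex function $w\mapsto\sum_{q\in Q}|w-q|$. It is only $S$-Lipschitz, yet every stored coordinate sits on one of its kinks. This is a discrete form of Tanaka's formula, and it is close in spirit to the weight lemma for regular branching programs [BRRY14].

For Theorem 1.6 the closest earlier result is that of Hellman and Cover [HC70]: in the long run, a time-invariant automaton needs order $1/\epsilon$ states to detect a bias $\epsilon$. Lahiri and Ganguli [LG13] proved a related bound, also linear in $S$, for synapses. These results suggest that $\beta_c$ should be the threshold for every rule. However, they concern stationary or time-integrated quantities, and at a fixed time one can do better.

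A counter with $n$ states amplifies a bias $\epsilon$ to $n\epsilon$. A ring with $n$ states keeps time for about $n$ revolutions (see, e.g., [BS17]). We run the counter once per revolution and let its outcome advance or delay the ring. The phase of the ring then averages about $n$ outcomes and gains a further factor $\sqrt n$. Only one device is in use at a time, so their sizes add. Proposition 7.1 shows that this amplification $S^{3/2}$ is optimal up to logarithms.

**Remark 1.7.** The kernels in Definition 1.3 see neither the time nor the other registers. Automata with time-dependent transitions can detect a polynomially small bias with logarithmically many states [BGZ21], so we do not expect such a threshold for them. The rule in Theorem 1.6(a) does use a time-dependent readout, and it takes polynomially more samples than SGD. We do not know whether the sleeping probability in Definition 1.3, or the restriction $r_t\le1$ in Definition 1.1, can be removed.

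## 2. Applications to some inference problems

**Proposition 2.1.** *Conditions (1.1), (1.2) and Assumption C hold in the following models from [BGJ21].*

1. *Single-layer networks. Here $y=f(\xi\cdot\theta)+\epsilon$ with $\xi\sim\mathcal N(0,I_N)$ and independent centered Gaussian noise $\epsilon$, possibly zero. The loss is $(y-f(\xi\cdot x))^2$. The activation $f$ is non-constant and locally Lipschitz, with $f'$ of polynomial growth. The exponent $k$ is the least $j\ge1$ for which the Hermite coefficient $u_j(f)$ is non-zero.*
2. *Online PCA. Here $Y\sim\mathcal N(0,I+\lambda\theta\theta^T)$ with $\lambda>0$ fixed, the loss is $-(Y\cdot x)^2$, and $k=2$.*
3. *Spiked tensors. Here $Y=\theta^{\otimes k}+J$, where $J$ has i.i.d. standard Gaussian entries, and the loss is $-\langle Y,x^{\otimes k}\rangle$.*

*Proof.* Up to additive constants, the population losses are $-2\sum_ju_j^2m^j$ with $\sum_j ju_j^2<\infty$, $-\lambda m^2$, and $-m^k$. This gives (1.1). Each directional derivative is bounded by a fixed polynomial in a few Gaussian variables of bounded variance. This gives C(b), and hence (1.2).

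For C(a), in each model the gradient has the law of $\omega\xi+b$, where $\xi$ is a standard Gaussian vector and $\mathbb E|b|\le C$. The scalar $\omega$ is $2(f(\xi\cdot x)-y)f'(\xi\cdot x)$, $-2Y\cdot x$ and $\sqrt k$, respectively.

In each case $\mathbb P(|\omega|\ge c)\ge c$ for $|m|\le1/2$. For the first model, this is because $\omega$ is not almost surely zero at $m=0$, and the density of $(\xi\cdot\theta,\xi\cdot x)$ is uniformly positive on compact sets. Since $\mathbb P(\|\xi\|_1\ge N/2)\to1$, we get $\mathbb E\|\nabla\mathcal L\|_1\ge c'N-C\sqrt N$. ∎

Thus the critical mantissa length is $\frac12\log_2N$ for phase retrieval and online PCA, and $\frac{k-1}2\log_2N$ for tensors of order $k\ge2$. Replacing the activation $z^3$ by $z^3-3z$ doubles it.

## 3. Attaining recovery with a long mantissa

*Proof of Theorem 1.4.* Write $G_t=\nabla\mathcal L(X_{t-1};Y^t)$, and note that $G_t\perp W_{t-1}$. Our parameters satisfy
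$$MN\eta^2\to0,\qquad Mu^2\to0,\qquad MN\|\theta\|_\infty^2u^2\to0.\tag{3.1}$$
All $o(\cdot)$ terms below are in probability and uniform over $t\le M$.

We first control the norm. We have $|W_t|\le1+3u$ and $|W_t|^2\ge\min(1,|W_{t-1}|^2)+2U_t\cdot\rho_t$. By induction,
$$|W_t|^2\ge1+2\min_{0\le s\le t}\sum_{j=s}^tU_j\cdot\rho_j .$$
The martingale $\sum_jU_j\cdot\rho_j$ has variance $O(Mu^2)$, so Doob's inequality gives $|W_t|=1+o(1)$. Next,
$$1-r_t\le|\tilde W_t|^2-|U_t|^2=|W_{t-1}|^2-|W_t|^2+\eta^2|G_t|^2+2U_t\cdot\rho_t+|\rho_t|^2 .$$
By (1.2) and (3.1), the right side sums to $o(1)$. Hence $\Pi_t:=r_1\cdots r_t=1-o(1)$.

Unrolling (1.3) gives
$$\frac{\theta\cdot W_t}{\Pi_t}=\theta\cdot U_0-\sum_{j=1}^t\frac{\eta\,\theta\cdot G_j}{\Pi_{j-1}}+\sum_{j=0}^t\frac{\theta\cdot\rho_j}{\Pi_j}.$$
Stop the martingale part as soon as a denominator falls below $1/2$. Its variance is then $O(M\eta^2+M\|\theta\|_\infty^2u^2)=o(1/N)$. Therefore
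$$m_t=(1+o(1))\big(y_t+o(N^{-1/2})\big),\qquad y_t:=\theta\cdot U_0-\sum_{j=1}^t\frac{\eta\,\phi'(m_{j-1})(1-m_{j-1}^2)}{\Pi_{j-1}}.$$

Outside an event of arbitrarily small probability, $y_0\ge\zeta N^{-1/2}$ for a constant $\zeta>0$. By induction, $m_t>0$, the sequence $y_t$ is non-decreasing, and $m_t=(1+o(1))y_t$. While $y_t\le1-\varepsilon$, (1.1) gives $y_{t+1}\ge y_t+c\eta y_t^{k-1}$.

Each doubling of $y_t$ therefore takes $O(N^{\bar k/2-1}/\eta)$ steps, and there are $O(\log N)$ doublings. The total is $O(N^{\bar k-1}\log^5N)=o(M)$, so $y_M\ge1-\varepsilon$. ∎

## 4. A local time inequality for rounded SGD

We now work under the hypotheses of Theorem 1.5(a), with $S=|Q|\le N^\beta$. Put
$$L=N^\gamma,\qquad\mu=\begin{cases}L^5N^{-1/2},&k\ge2,\\ L^5N^{\beta-1/2},&k=1.\end{cases}$$
Since $\beta<\beta_c$, every small enough $\gamma>0$ gives $\mu\le N^{-\gamma}$ and
$$L^4\,\frac{1+N^\beta\mu^{k-1}}{\sqrt N}\le\frac{2\mu}{L}.\tag{4.1}$$
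Let $T=\lfloor\exp(L^{a/2})\rfloor$. Let $\tau$ be the minimum of $T$, $\tau_{\rm off}$ and the first time that $|m_t|>\mu$. We freeze the process at $\tau$.

### 4.1. Truncation and martingale bounds

Let $\hat G_j=G_j\mathbf 1\{\|G_j\|_\infty\le L,\ |G_j\cdot\theta|\le L\}$, and let $\mathbb E_j$ condition on everything before $Y^j$ is drawn. By C(b), each truncation acts with probability at most $CNe^{-L^a}$. So we may assume $\hat G_j=G_j$ for all $j\le\tau$. By (1.1), C(a) and Cauchy–Schwarz, for $j\le\tau$,
$$|\mathbb E_j\hat G_j|\le C\mu^{k-1},\qquad\mathbb E_j\|\hat G_j\|_1\ge cN,\qquad\mathbb E_j|\hat G_j|^2\ge cN.\tag{4.2}$$

Call an interval $(s,t]$ *regular* if $t\le\tau$ and $|W_t|\le2$. Then $|W_j|\le2$ for all $j\le t$. Sums over $j$ below run over such an interval. Let $v_{j,i}$ be the conditional variance of $\rho_{j,i}$, and set
$$K=\sum_j(1-r_j),\qquad V=\sum_jN\eta_j^2+\sum_{j,i}v_{j,i}.$$

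We will apply Lemma A.1 to a bounded number of sequences of length at most $NT$, revealing rounding errors one coordinate at a time. Since $(NT)^2e^{-L}\to0$, we may assume that its conclusions hold on all intervals at once.

Two cases recur. Suppose that $p_j$ is known before $Y^j$ and that $|p_j\cdot\hat G_j|\le b\sqrt N$ surely. Suppose that $p_j'$ is known before the $j$th rounding and that $\|p_j'\|_\infty\le b'$. Then Lemma A.1 with $\lambda=1$ gives
$$\Big|\sum_j\eta_jp_j\cdot(\hat G_j-\mathbb E_j\hat G_j)\Big|\le2b(V+L),\qquad\Big|\sum_jp_j'\cdot\rho_j\Big|\le2b'(V+L).\tag{4.3}$$

### 4.2. Controlling the total variance

**Lemma 4.1.** *On every regular interval, $V\le CL^3(1+K)$.*

*Proof.* We have $|\tilde W_j|^2=|W_{j-1}|^2+\eta_j^2|G_j|^2\le4+L^2$. Telescoping the squared norm gives
$$\sum_j\eta_j^2|G_j|^2+\sum_{j,i}(W_{j,i}^2-U_{j,i}^2)\le4+2(4+L^2)K .$$
Since $Q\subset[-1,1]$, the variable $W_{j,i}^2-U_{j,i}^2$ has conditional mean $v_{j,i}$, lies within $1$ of this mean, and has variance at most $4v_{j,i}$. By Lemma A.1 with $\lambda=1/8$, the second sum is at least $\frac12\sum v_{j,i}-8L$.

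Now apply (A.2) to $\eta_j^2|\hat G_j|^2/L^2\in[0,1]$. By (4.2), the first sum is at least $c\sum_jN\eta_j^2-2L^3$. ∎

### 4.3. Controlling the sum of the step sizes

The next bound is where the finiteness of $Q$ enters. It has no analogue in exact arithmetic.

**Proposition 4.2.** *On every regular interval,*
$$\sum_j\eta_j\le CL^4\frac{S}{\sqrt N}(1+K).$$

*Proof.* Define
$$\Psi(w)=\frac1{S\sqrt N}\sum_{i=1}^N\sum_{q\in Q}|w_i-q| .$$
This function is convex, and its subgradients have entries of size at most $N^{-1/2}$. In particular it is $1$-Lipschitz. With $\operatorname{sign}0=0$, we have the elementary inequality
$$|x+h-q|-|x-q|\ge h\operatorname{sign}(x-q)+|h|\mathbf 1\{x=q\}.\tag{4.4}$$
Every coordinate of $W_{j-1}$ lies in $Q$. So the three parts of the update (1.3) satisfy
$$\begin{aligned}
\Psi(\tilde W_j)&\ge\Psi(W_{j-1})-\eta_jp_j\cdot G_j+\frac{\eta_j\|G_j\|_1}{S\sqrt N},\\
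\Psi(U_j)&\ge\Psi(\tilde W_j)-(2+L)(1-r_j),\\
\Psi(W_j)&\ge\Psi(U_j)+p_j'\cdot\rho_j .
\end{aligned}$$
Here $p_j$ and $p_j'$ are the subgradients at $W_{j-1}$ and $U_j$ given by this sign convention.

Sum over $j$ and use $\Psi(W_t)-\Psi(W_s)\le4$. By (4.2), (4.3) with $b=L$ and $b'=1$, and Lemma 4.1,
$$\sum_j\frac{\eta_j\|G_j\|_1}{S\sqrt N}\le CL^4(1+K)+C\mu^{k-1}\sum_j\eta_j .$$
With $\hat G_j$ in place of $G_j$, the summands on the left lie in $[0,L]$. By (A.2) and (4.2), the left side is at least $c\frac{\sqrt N}S\sum_j\eta_j-2L^2$. By (4.1), $\mu^{k-1}=o(\sqrt N/S)$, so the last term on the right can be absorbed. ∎

## 5. Rounded SGD does not recover with fewer bits

*Proof of Theorem 1.5(a).* The quantity $a_j=\theta\cdot W_j$ satisfies $a_j=r_ja_{j-1}+e_j$, where
$$e_j=-\eta_j\theta\cdot G_j+(1-r_j)\eta_j\theta\cdot G_j+\theta\cdot\rho_j .$$
Apply (4.2), and (4.3) with $p_j=p_j'=\theta$ and $b=b'=L/\sqrt N$. On every regular interval,
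$$\Big|\sum_je_j\Big|\le C\mu^{k-1}\sum_j\eta_j+\frac{L}{\sqrt N}\big(K+4V+4L\big)\le\nu(1+K),\qquad\nu:=\frac{C\mu}{L}.$$
The last step uses Lemma 4.1, Proposition 4.2 and (4.1). Note that $|a_0|\le\nu$.

Suppose that $(0,t]$ is regular and $a_t>\nu$. Let $s<t$ be the last time with $a_s\le\nu$. With $K$ computed on $(s,t]$,
$$a_t=r_{s+1}a_s-\sum_{j=s+2}^t(1-r_j)a_{j-1}+\sum_{j=s+1}^te_j\le\nu-\nu(K-1)+\nu(1+K)=3\nu .$$
The same argument applies to $-a_t$. So if $t\le\tau$ and $t<\tau_{\rm off}$, then $|m_t|\le6\nu<\mu$. It follows that $\tau=\min(T,\tau_{\rm off})$, which proves the claim. ∎

*Proof of Theorem 1.5(b).* By (1.4), part (a) applies with an exponent slightly larger than $\beta$. Its condition on $W_0$ holds with probability $1-o(1)$, because $\theta\cdot U_0$ has second moment $1/N$ and $\theta\cdot\rho_0$ has variance $o(1/N)$. Take $\gamma<\min(\beta/2,1/16)$. Since $|W_t|\le1+3u$, it remains to exclude $|W_t|<1/2$ at $t=\tau_{\rm off}\le T$.

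Suppose this happens. Let $s\le t$ be the last time with $r_s<1$, or $s=0$ if there is none. Then $|W_s|\ge1-3u$, so $s<t$. The interval $(s,t]$ is regular with $K=0$, and
$$|W_t|^2\ge|W_s|^2+2\sum_jU_j\cdot\rho_j .$$

The variance of a two-point rounding is at most the gap times the distance to the nearest point of the format. On $(s,t]$ this gives $v_{j,i}\le u|U_{j,i}-W_{j-1,i}|\le uL\eta_j$. By Proposition 4.2 and (1.4),
$$\sum_{j,i}U_{j,i}^2v_{j,i}\le uL\sum_j\eta_j\le CL^6/\sqrt N .$$
Apply Lemma A.1 to $U_{j,i}\rho_{j,i}/u$ with $\lambda=uL^2$. It gives $|\sum_jU_j\cdot\rho_j|\le CL^8/\sqrt N+1/L=o(1)$. This contradicts $|W_t|<1/2$. ∎

## 6. Attaining recovery by storing information in time

This section proves Theorem 1.6(a).

### 6.1. The rule

Fix $\gamma\in(0,1/6]$ with $\beta_*+\gamma<\beta$, and put
$$n=\lfloor N^{\beta_*+\gamma}\rfloor,\qquad d=\lceil\sqrt n\rceil,\qquad q=\frac1{2n^2N^2}.$$
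A state is a pair $(z,j)$. It is either a *counter state* $(z,0)$ with $|z|<n$, or a *timer state* $(0,j)$ with $1\le j\le n+d$. There are at most $4n\le N^\beta$ states. Each register starts at $(0,0)$, and when awake it acts as follows.

- In a counter state it subtracts $\operatorname{sign}(g_{t,i})$ from $z$. If $z$ reaches $\pm n$, the current *run* ends and the register moves to $(0,n\mp d)$.
- In a timer state it *ticks* with probability $2q$, lowering $j$ by one. A new run begins when it reaches $(0,0)$.

At time $t$, let $B_i$ be the sum of all counter increments of register $i$, let $A_i$ be its number of ticks, and let $\ell_i$ be its number of completed runs. Then $j=\ell_in-d(B_i-z)/n-A_i$. Hence
$$Z_i:=\frac d{n^2}B_i+\frac{A_i-qt}n=\ell_i-\frac{qt}n-\frac jn+\frac{dz}{n^2}.\tag{6.1}$$
The first expression shows that $Z_i$ performs a noisy sign descent. The second shows that $Z_i$ modulo $1$ is a function of the time and the state. Let $\bar Z_i\in[-\frac12,\frac12)$ be this residue. We take $\kappa_t=1$ and
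$$w_{t,i}=\begin{cases}\frac12+\bar Z_i&\text{if }\operatorname{dist}(qt/n,\mathbb Z)\le\frac14,\\ \operatorname{sign}\bar Z_i&\text{otherwise.}\end{cases}$$

Thus $m_0=\frac1{2N}\sum_i\sigma_i$. Given $m_0>0$, we have $m_0\ge N^{-1/2}/\log N$ with probability $1-o(1)$. Fix such a $\sigma$, and write $\tilde m_t=m_0+\frac1N\sum_i\sigma_iZ_i$.

Let $t_\ell=(\ell+\frac12)n/q$ for $\ell\ge0$, let $t_{-1}=0$, and call $[t_{\ell-1},t_\ell]$ *lap* $\ell$. Put $R=\lceil nN^{-\gamma}\rceil$, so that $t_R\le N^C$. We stop at $t_R$, or earlier if $\tilde m_t<0$, if some $|Z_i|>1/5$, or if some run exceeds $n^2\log^2N$ steps.

Before the stop, (6.1) shows that a register is in a counter state only when $|qt/n-\ell_i|\le1/4$, and that $\ell_i(t_\ell)=\ell+1$. So each register makes exactly one run per lap, and $m_t=\tilde m_t$ whenever a gradient is used. During a run, the drift of $\sigma_iz$ per step is $b(\tilde m_t)$, where
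$$b(m)=\mathbb P\big(0<\mathcal N(0,1)<km^{k-1}/\sqrt N\big)\asymp m^{k-1}/\sqrt N .$$

### 6.2. Controlling the noise

Let $D_i(t)$ be $d/n^2$ times the total drift accumulated by register $i$, and let $y_t=m_0+\frac1N\sum_iD_i(t)$. These processes are non-decreasing. With probability $1-o(1)$, the following hold up to and including the stop.

(i) No run exceeds $n^2\log^2N$ steps.

(ii) After $h$ steps of any run, $\sigma_iz$ is within $\sqrt h\log N$ of the drift accumulated in that run.

(iii) $|\sigma_iZ_i-D_i|\le N^{-\gamma/3}$ for all $i$, and $|\tilde m_t-y_t|\le N^{-1/2-\gamma/3}$.

For (i), the increments of $\sigma_iz$ dominate those of a lazy symmetric walk. That walk gains $2n$ in $n^2$ steps with probability bounded below, so a given run is too long with probability at most $e^{-c\log^2N}$. For (ii), use Azuma's inequality. Both union bounds are over polynomially many events.

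For (iii), the time spent in counter states contributes at most $Cq(R+1)n\log^2N\le1/N$ to $(A_i-qt)/n$. Apart from this term, $\sigma_iZ_i-D_i$ is a martingale. Its increments are at most $1/n$, and its total conditional variance is at most
$$C\frac{d^2}{n^4}(R+1)n^2\log^2N+\frac{qt_R}{n^2}\le CN^{-\gamma}\log^2N .$$
Lemma A.1, applied to $n$ times the increments with $\lambda=N^{\gamma/2}/n$ and $L=\log^2N$, gives the first bound. These martingales are orthogonal for different $i$, so Doob's inequality gives the second.

In particular $\tilde m_t=(1+o(1))y_t>0$. So only the condition $|Z_i|>1/5$ can cause an early stop.

### 6.3. Controlling the drift

Let $F(y)=\min(1,ny^{k-1}/\sqrt N)$. Consider a lap that begins with $y_t=y$ and $\max_iD_i<1/10$. We claim that it is completed, and that during it every $D_i$ grows by an amount between
$$\frac{c\,F(y)}{\sqrt n\log^2N}\qquad\text{and}\qquad\frac{C\,F(y)\log^2N}{\sqrt n}.\tag{6.2}$$

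Until $y_t$ first exceeds $2y$, the drift per step is of order $y^{k-1}/\sqrt N$. Let $H$ be the drift accumulated in the first $h$ steps of a run. By (i), $H\le Cn^2y^{k-1}N^{-1/2}\log^2N$. By (i) and (ii), $H\le2n\log^2N$. Multiplying by $d/n^2$ gives the upper bound in (6.2) up to that time.

If $k\ge2$, then $F(y)/\sqrt n\le N^{-1/4}y$. For $k\ge3$ this follows from $F(y)\le(ny^{k-1}/\sqrt N)^{1/2}$, and for $k=2$ it follows from $n\le\sqrt N$. So $y_t$ cannot reach $2y$ during the lap. If $k=1$, the drift does not depend on $y_t$ at all. In either case the upper bound holds throughout the lap. It is $o(1)$, so (iii) shows that no stop occurs.

For a completed run, (ii) gives $n\le H+\sqrt h\log N$. Hence either $H\ge n/2$ or $h\ge n^2/(4\log^2N)$. In both cases $H\ge cnF(y)/\log^2N$. This proves (6.2).

By the lower bound in (6.2), each doubling of $y_t\in[m_0,1]$ takes at most
$$(\log N)^C\big(\sqrt n+N^{\beta_c}/\sqrt n\big)$$
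laps. Since $N^{\beta_c}/\sqrt n\le CnN^{-3\gamma/2}$, the $O(\log N)$ possible doublings take $o(R)$ laps. So there is a first $\ell<R$ with $\max_iD_i(t_\ell)\ge1/10$.

Comparing the two bounds in (6.2) gives $\min_iD_i(t_\ell)\ge c/\log^4N$. By (iii), $0<\sigma_iZ_i\le1/5$ for every $i$ at time $t_\ell$. The readout at that time is the sign, so $X_{t_\ell}=\theta$. ∎

## 7. No finite-state rule recovers with fewer states

Call a stochastic matrix *lazy* if its diagonal entries are at least $1/2$.

### 7.1. The sensitivity of a Markov chain at a fixed time

**Proposition 7.1.** *Let $P$ be a lazy stochastic matrix on $S\ge2$ states. Let $(s_j)$ be an adapted process with deterministic $s_0$. Suppose that the conditional law $P_j$ of $s_j$ given the past satisfies*
$$|P_j(s)-P(s_{j-1},s)|\le\epsilon P_j(s)\qquad\text{for all }s .$$
*Then, for every $t\ge1$ and every $f$ with values in $[-1,1]$,*
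$$|\mathbb Ef(s_t)-P^tf(s_0)|\le C\epsilon\,\big(S\log(St)\big)^{3/2},$$
*where $C$ is an absolute constant.*

*Proof.* Put $\Lambda=\log(St)$, and define
$$h_j=P^{t-j}f,\qquad M_j=h_j(s_j),\qquad\Delta_j=M_j-M_{j-1},\qquad V=\mathbb E\sum_{j=1}^t|\Delta_j| .$$
The increment $\Delta_j$ would be centered under $P$. So, with $\mathbb E_j$ conditioning on the past before step $j$,
$$|\mathbb E_j\Delta_j|\le\epsilon\,\mathbb E_j|\Delta_j|.\tag{7.1}$$
Thus the quantity to be bounded is at most $\epsilon V$. Expanding $M_t^2$ also gives
$$\mathbb E\sum_j\Delta_j^2\le1+2\epsilon V.\tag{7.2}$$

We follow the proof of Proposition 4.2, with the $S$ moving levels $h_j(s)$ in place of the format. By Lemma B.2, all but the last $CS^2\Lambda$ steps can be divided into at most $CS\Lambda$ blocks with the following property. On each block and for each $s$, the increment $h_j(s)-h_{j-1}(s)$ is within $1/(St)$ of a polynomial in $j$ of degree at most $C\Lambda$.

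Fix a block $(a,b]$. Let $D=\max_{a\le j\le b}|M_j-M_a|$, and let $[q]$ denote the projection of $q$ onto $[M_a-D,M_a+D]$. For each $s$, the block splits into at most $C\Lambda$ intervals on which the polynomial keeps its sign. On each of them $[h_j(s)]$ is monotone up to an error $1/(St)$ per step. Hence
$$\sum_{a<j\le b}\big|[h_j(s)]-[h_{j-1}(s)]\big|\le C\Lambda D+\frac{2(b-a)}{St}.\tag{7.3}$$

Let $\chi(x,q)=|x-q|-|M_a-q|$. For $|x-M_a|\le D$, this function is bounded by $D$, is $2$-Lipschitz in $q$, and satisfies $\chi(x,q)=\chi(x,[q])$. By (4.4),
$$|\Delta_j|\mathbf 1\{s_{j-1}=s\}\le\chi(M_j,h_{j-1}(s))-\chi(M_{j-1},h_{j-1}(s))-\Delta_j\operatorname{sign}(M_{j-1}-h_{j-1}(s)).$$
Replace $h_{j-1}(s)$ by $h_j(s)$ in the first term, at a total cost of twice (7.3). The $\chi$ terms now telescope. Summing over $j$ and $s$ gives
$$\sum_{a<j\le b}|\Delta_j|\le CS\Lambda D+\frac{4(b-a)}t-\sum_{a<j\le b}\pi_j\Delta_j,\tag{7.4}$$
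where $\pi_j$ is predictable and $|\pi_j|\le S$.

By Doob's inequality and (7.1),
$$\mathbb ED\le2\Big(\mathbb E\sum_{a<j\le b}\Delta_j^2\Big)^{1/2}+\epsilon\,\mathbb E\sum_{a<j\le b}|\Delta_j| .$$
By Cauchy–Schwarz and (7.2), the sum of $\mathbb ED$ over all blocks is at most $C\sqrt{S\Lambda(1+2\epsilon V)}+\epsilon V$. In the same way, the last $CS^2\Lambda$ steps contribute at most $C\sqrt{S^2\Lambda(1+2\epsilon V)}$ to $V$.

Take expectations in (7.4), sum over blocks, and use (7.1) and $\sqrt{1+2x}\le1+x$. We obtain
$$V\le\Gamma(1+\epsilon V),\qquad\Gamma=C(S\Lambda)^{3/2}.$$
If $\epsilon\Gamma\le1/2$, then $V\le2\Gamma$ and we are done. Otherwise the trivial bound $2\le4\epsilon\Gamma$ suffices. ∎

### 7.2. Proof of Theorem 1.6(b)

Since $3\beta/2<\beta_c$, we may choose $L$ and $\mu$ as in (4.1), with $3\beta/2$ in place of $\beta$. Let $T=\lfloor e^L\rfloor$. While $|m|\le\mu$, each gradient coordinate has mean at most $b=C\mu^{k-1}/\sqrt N$ in absolute value.

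We modify the process in two ways. We set the mean to zero whenever $|m|>\mu$, and we condition each gradient coordinate to lie in $[-L,L]$. Outside an event of probability $2NTe^{-(L-1)^2/2}$, the modified process can be coupled to agree with the original up to and including the first time $t\le T$ with $|m_t|>\mu$. So it suffices to study the modified process.

Let $P_{i,x}$ be the transition matrix of register $i$ when its input is $\mathcal N(x,1)$ conditioned on $[-L,L]$. This matrix is lazy. For $|x|\le b$ its entries are within factors $e^{\pm2bL}$ of those of $P_{i,0}$. Thus Proposition 7.1 applies with $\epsilon=4bL$, and for $t\le T$ its bound is at most
$$\nu:=CL^{5/2}N^{3\beta/2}\mu^{k-1}/\sqrt N .$$

The registers interact through $m_t$. To decouple them, we give each one its own worst-case drift. Fix $t\le T$, $\sigma$ and $\lambda\in\mathbb R$, and define backwards in time
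$$J_{t,i}(s)=e^{\lambda\sigma_iw_{t,i}(s)},\qquad J_{j-1,i}(s)=\max_{|x|\le b}\,(P_{i,x}J_{j,i})(s).$$
Given the past, the registers update independently. Hence $\prod_iJ_{j,i}(s_{j,i})$ is a supermartingale.

Each $J_{0,i}(s_{0,i})$ is an expectation under the Markov chain that uses the maximizing drifts. Apply Hoeffding's lemma and Proposition 7.1 to that chain. With $\bar w_i=P_{i,0}^tw_{t,i}(s_{0,i})$,
$$J_{0,i}(s_{0,i})\le\exp\big(\lambda\sigma_i\bar w_i+|\lambda|\nu+\lambda^2/2\big).$$
The numbers $\bar w_i\in[-1,1]$ do not depend on $\sigma$. Averaging over $\sigma$ gives
$$\mathbb E\exp\Big(\lambda\sum_i\sigma_iw_{t,i}(s_{t,i})\Big)\le e^{N(|\lambda|\nu+\lambda^2)} .$$

By Chernoff's bound, $|N^{-1}\sum_i\sigma_iw_{t,i}(s_{t,i})|\le\nu+L/\sqrt N$ except with probability $2e^{-L^2/4}$. A union bound makes this hold for all $t\le T$. By (4.1), we then have $|m_t|\le(\nu+L/\sqrt N)\log N<\mu$ for all $t\le T$. ∎

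## Appendix A. A bound on martingales

The following is a standard form of Freedman's inequality.

**Lemma A.1.** *Let $Z_1,\dots,Z_n$ be martingale differences with $|Z_j|\le1$, and let $\mathbb E_j$ condition on the past before step $j$. Let $0<\lambda\le1$ and $L>0$. With probability at least $1-2n^2e^{-L}$, on every interval of indices,*
$$\Big|\sum Z_j\Big|\le\lambda\sum\mathbb E_jZ_j^2+L/\lambda.\tag{A.1}$$
*For adapted $\xi_j\in[0,1]$, with the same probability and on every interval,*
$$\sum\xi_j\ge\tfrac12\sum\mathbb E_j\xi_j-2L.\tag{A.2}$$

*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$, the process $\exp(\pm\lambda\sum Z_j-\lambda^2\sum\mathbb E_jZ_j^2)$ is a supermartingale. Markov's inequality and a union bound give (A.1). For (A.2), take $Z_j=\xi_j-\mathbb E_j\xi_j$ and $\lambda=1/2$. ∎

## Appendix B. The oscillations of a finite Markov chain

Let $P$ be a lazy stochastic matrix on $S\ge2$ states. Write $\mathsf G=P-I$ and $\mathsf R(\lambda)=(\lambda-\mathsf G)^{-1}$, and let $\|\cdot\|$ be the operator norm on complex $\ell^\infty$. Since $2P-I$ is stochastic,
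$$\|\mathsf R(\lambda)\|\le\big(|\lambda+\tfrac12|-\tfrac12\big)^{-1}\qquad\text{whenever }|\lambda+\tfrac12|>\tfrac12.\tag{B.1}$$
The next lemma is a resolvent version of the polygon argument that Dmitriev and Dynkin [DD46] used to locate eigenvalues.

**Lemma B.1.** *For real $\omega\ne0$, $\ \|\omega\mathsf R(\mathrm i\omega)\|\le S/\pi+2\pi\le7S$.*

*Proof.* By conjugation we may assume $\omega>0$. Let $\|f\|_\infty\le1$ and $v=\mathrm i\omega\mathsf R(\mathrm i\omega)f$, so that $\mathsf Gv=\mathrm i\omega(v-f)$. Let
$$H(\vartheta)=\max_s\operatorname{Re}(e^{-\mathrm i\vartheta}v_s).$$
This is the support function of a polygon with at most $S$ vertices. So the circle splits into at most $S$ arcs, on each of which a single state $s$ attains the maximum.

On such an arc $H''=-H$. The maximum principle gives $\operatorname{Re}(e^{-\mathrm i\vartheta}(\mathsf Gv)_s)\le0$, and hence $H'\ge-1$. Writing $r=\|v\|_\infty=\max H$, we deduce that $H\ge r-2\pi$ everywhere.

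Suppose $r>2\pi$. At distance $x$ before the end of an arc, $H'\ge-1+(r-2\pi)x$. Integrate around the circle, and let $l_1,l_2,\dots$ be the arc lengths. Then
$$0\ge-2\pi+\frac{r-2\pi}2\sum_jl_j^2\ge-2\pi+(r-2\pi)\frac{2\pi^2}S .$$
Thus $r\le2\pi+S/\pi$. ∎

**Lemma B.2.** *Let $f$ take values in $[-1,1]$, let $t\ge1$, and put $\Lambda=\log(St)$. The integers $u\in[CS^2\Lambda,t]$ can be divided into at most $CS\Lambda$ intervals with the following property. On each interval and for each state $s$, the function $u\mapsto(P^{u+1}f-P^uf)(s)$ is within $1/(St)$ of a real polynomial of degree at most $C\Lambda$.*

*Proof.* Write $\lambda=\mathrm ire^{\mathrm i\vartheta}$ with $\vartheta\in[0,\pi]$. Then
$$|1+\lambda|^2=1-2r\sin\vartheta+r^2,\qquad|\lambda+\tfrac12|^2=\tfrac14-r\sin\vartheta+r^2 .$$
Let $\vartheta_0=1/(14S)$. By Lemma B.1 and a Neumann series about $\pm\mathrm ir$, the resolvent exists and satisfies $\|\lambda\mathsf R(\lambda)\|\le14S$ whenever $r>0$ and $\vartheta\notin(\vartheta_0,\pi-\vartheta_0)$. In particular, the rational function $\lambda\mathsf R(\lambda)$ has no pole at $0$. Together with (B.1), this shows that all of its poles lie in the interior of
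$$\Omega=\{\vartheta_0\le\vartheta\le\pi-\vartheta_0,\ \ 0\le r\le\tfrac32\sin\vartheta\}.$$
Therefore
$$(P^{u+1}f-P^uf)(s)=\frac1{2\pi\mathrm i}\oint_{\partial\Omega}(1+\lambda)^u\,(\lambda\mathsf R(\lambda)f)(s)\,d\lambda .$$

On the curved part of $\partial\Omega$ we have $|1+\lambda|^2\le1-\frac34\sin^2\vartheta_0$, and $\|\mathsf R(\lambda)\|\le CS^2$ by (B.1). This part contributes at most $CS^2e^{-cu/S^2}$, which is below $1/(2St)$ for $u\ge CS^2\Lambda$.

On the two straight parts,
$$\operatorname{Re}\log(1+\lambda)\le-\tfrac14r\sin\vartheta_0,\qquad|\log(1+\lambda)|\le2r .$$
Their contribution extends to an entire function of $u$. For any $u_1>0$, these inequalities give $|(1+\lambda)^u|\le1$ on the complex disc $|u-u_1|\le\frac18u_1\sin\vartheta_0$. The two segments have total length $3\sin\vartheta_0$, so the entire function is bounded by $1$ on this disc.

Its Taylor polynomial of degree $C\Lambda$ therefore approximates it within $1/(2St)$ on the disc of half the radius. Take the real part of this polynomial. Finally, $[1,t]$ is covered by at most $CS\Lambda$ intervals of the form $[u_1,u_1(1+\frac1{16}\sin\vartheta_0))$. ∎
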